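\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~}

\title{Explainable Clustering via Exemplars:\\
A Short Self-Contained Proof of the Approximation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster can be explained by listing a few of its members, called
exemplars, so that every member is within distance $\epsilon$ of one of
them. Davidson et al.\ gave an algorithm that finds clusters of diameter at
most $2(D^*+\epsilon)$ explained by $O(N^*\log n)$ exemplars, where $D^*$
and $N^*$ are the respective optima for $n$ instances. Their proof joins
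two classical approximation theorems by a case analysis. We prove the same
theorem, for the same algorithm, in three short paragraphs that invoke
neither of those theorems and have no cases. Both bounds come from one
observation about greedy selection.
\end{abstract}

\section{Introduction}

When data is clustered in a learned embedding, the coordinates mean little
to a person, but the instances themselves can still be read or viewed.
Davidson, Livanos, Gourru, Walker, Velcin and Ravi \cite{DLG} therefore
explain each cluster by a set of its own instances. Their main result
\cite[Theorem~2]{DLG} is that one efficient algorithm keeps both the
clusters compact and the explanations short.

Their proof, the only one we know of, has three components: Gonzalez's
theorem on minimizing the maximum diameter \cite{Gon}, the guarantee for
greedy set cover \cite{Vaz}, and an analysis of three kinds of pairs of
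instances within a cluster. The first two are cited rather than proved.

\head{Core Idea.}
The algorithm runs the same greedy procedure twice, with two different
scores, and neither score ever increases. So if any instance scores highly
at the end of a run of picks, then every pick in the run scored highly.
Applied to $k$ picks, this puts each cluster inside a single ball. Applied
to $N^*$ picks, it halves the number of unexplained instances.

\head{Contributions.}
\begin{enumerate}
\item We prove all four parts of the main theorem of \cite{DLG} from the
definitions, for every metric and every way of breaking ties
(Theorem~\ref{thm:main}). The proof uses only counting and the triangle
inequality.
\item The proof gives slightly more than the original statement: each
cluster lies in a ball of radius $D^*+\epsilon$, and there are at most
$N^*(1+\log_2 n)$ exemplars.
\item The diameter argument also covers the budgeted algorithm of
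\cite{DLG}, even if the unexplained instances are kept in the clustering
(Theorem~\ref{thm:budget}).
\end{enumerate}
The individual steps are classical and are credited in
Section~\ref{sec:related}. What we add is a shorter route through them.

\head{Organization.}
Section~\ref{sec:overview} describes the simplification and
Section~\ref{sec:defs} fixes notation. The proofs are in
Section~\ref{sec:results}. The last two sections discuss earlier work and
conclude.

\section{Overview of Our Approach}\label{sec:overview}

The algorithm picks $k$ centers and splits the instances into blocks around
them. It then picks exemplars and sends each instance to the block of an
exemplar that covers it. We change only the analysis.

\head{Balls Instead of Pairs.}
The proof in \cite{DLG} starts from the diameter of a block. It then
follows a pair of instances through the reassignment, asking whether two,
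one or none of them are exemplars. We follow the distance from one instance
to its center. Reassignment enlarges the radius by at most $\epsilon$, so
we need neither the diameter of a block nor the cases.

\head{Batches Instead of Prices.}
The set cover analysis cited in \cite{DLG} gives each element a price and
bounds the total by a harmonic sum. We compare a batch of picks with what
is left after it, which is the comparison already used for the centers.

\head{Difficulty of the Problem.}
Any proof has to account for both greedy stages. If $\epsilon$ is below the
smallest distance between instances, the clusters are the blocks, and
letting $\epsilon\to0$ recovers Gonzalez's theorem. If $\epsilon=1$ and the
instances are the nodes of a graph, at distance $1$ when adjacent and $2$
otherwise, we recover the logarithmic guarantee for greedy dominating set.
Our proof therefore includes proofs of these two facts.

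\section{Definitions}\label{sec:defs}

\subsection{Basic Definitions}

Throughout, $X$ is a set of $n$ instances with a metric $d$, the integer
$k$ satisfies $2\le k\le n$, and $\epsilon>0$.

\head{Notion of Explanation.}
An instance $a$ \underline{covers} $x$ if $d(a,x)\le\epsilon$. In
particular, each instance covers itself. A set covers $x$ if one of its
members does. We write $N^*$ for the size of a smallest subset of $X$ that
covers every instance.

\head{Cluster Quality.}
The \underline{diameter} of a set is the largest distance between two of
its members, taken to be $0$ for the empty set. We write $D^*$ for the
least number such that $X$ can be partitioned into $k$ sets of diameter at
most $D^*$.

\subsection{Additional Definitions}

\head{Greedy Selection.}
Suppose that each instance has a score depending on the picks made so far.
\underline{Greedy selection} repeatedly picks an instance of $X$ with the
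highest current score, breaking ties arbitrarily. We use two scores.
\begin{itemize}
\item The \underline{distance score} of $x$ is its distance to the nearest
pick, or $\infty$ before the first pick. This gives Gonzalez's algorithm.
\item The \underline{coverage score} of $x$ is the number of instances
covered by $x$ but by no pick so far. This gives the greedy set cover
algorithm.
\end{itemize}
Neither score can increase when a pick is made.

\subsection{Main Problem Formulations}

Both problems are from \cite{DLG}.

\medskip\noindent
(a) \textbf{Simultaneous Construction of Clusters and Exemplars} (SCCE)

\smallskip\noindent
\underline{\textsf{Given:}}~ $X$, $d$, $k$ and $\epsilon$.

\smallskip\noindent
\underline{\textsf{Requirement:}}~ Divide $X$ into clusters
$C_1,\ldots,C_k$ with pairwise disjoint exemplar sets
$\cale_j\subseteq C_j$, where $\cale_j$ covers all of $C_j$. The largest
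diameter and the total number of exemplars should both be small.

\medskip\noindent
(b) \textbf{The Version with $\beta$-Bounded Exemplars} (SCCRB)

\smallskip\noindent
\underline{\textsf{Given:}}~ The same input and an integer $\beta\ge1$.

\smallskip\noindent
\underline{\textsf{Requirement:}}~ As in (a), except that at most $\beta$
exemplars may be used, and as many instances as possible should be covered
by an exemplar of their own cluster.

\medskip
The algorithms of \cite{DLG} can return empty clusters, and we allow this
too. It is unavoidable: when $k=n$ and $\epsilon$ is large we have $N^*=1$,
whereas $k$ nonempty clusters in (a) would need $n$ exemplars.

\section{Algorithmic Results}\label{sec:results}

\subsection{A Property of Greedy Selection}

\begin{observation}\label{obs}
For either score, if some instance has score $s$ after a number of picks,
then each of those picks had score at least $s$ when it was made.
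\end{observation}

\noindent\textbf{Proof:}~
That instance was a candidate each time, with score at least $s$. \QED

\subsection{The Approximation Algorithm for SCCE}

\head{Overview of the algorithm.}
Algorithm~\ref{alg} is Algorithm~1 of \cite{DLG}, with its steps grouped
into three. In Step~2 an uncovered instance has positive score, so each
pick covers something new and the step terminates. In Step~3 a non-exemplar
may be eligible for several clusters. Choosing one of them gives a
partition, while the pseudocode in \cite{DLG} uses all of them. Our proof
applies to both conventions.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$X$, $d$, $k$ and $\epsilon$.}
\Output{Clusters $C_1,\ldots,C_k$ and exemplar sets
$\cale_1,\ldots,\cale_k$.}
\BlankLine
\textbf{Blocks.} Pick centers $c_1,\ldots,c_k$ greedily by distance score.
Partition $X$ into $B_1,\ldots,B_k$ by putting each instance in the block
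$B_j$ of one nearest center $c_j$.\;
\textbf{Exemplars.} Starting afresh, pick instances greedily by coverage
score until all of $X$ is covered. Let $A$ be the set of these picks.\;
\textbf{Clusters.} Set $\cale_j=A\cap B_j$ and start with $C_j=\cale_j$.
Add each covered instance of $X\setminus A$ to one or more of the clusters
$C_j$ for which $\cale_j$ covers it.\;
\caption{The algorithm of Davidson et al.\ for SCCE}\label{alg}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{DLG}}]\label{thm:main}
In every run of Algorithm~\ref{alg}:
(i) each $C_j$ lies within distance $D^*+\epsilon$ of $c_j$, and so has
diameter at most $2(D^*+\epsilon)$;
(ii) each instance belongs to a cluster, and $\cale_j\subseteq C_j$ covers
all of $C_j$;
(iii) $\cale_1,\ldots,\cale_k$ are pairwise disjoint; and
(iv) $\sum_j|\cale_j|\le N^*(1+\log_2 n)=O(N^*\log n)$.
\end{theorem}

\noindent\textbf{Proof:}~
For Part~(i), suppose that some $x$ is farther than $D^*$ from every
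center. By Observation~\ref{obs}, each center is then farther than $D^*$
from all earlier centers. So the $k+1$ instances $c_1,\ldots,c_k,x$ are
pairwise more than $D^*$ apart, although two of them share a cluster of an
optimal $k$-clustering. This contradiction shows that all of $B_j$ is
within $D^*$ of $c_j$. Every member of $C_j$ is within $\epsilon$ of a
member of $B_j$, and Part~(i) follows by the triangle inequality.

Part~(ii) holds by Step~3, because $A$ covers $X$. The sets $\cale_j$
partition $A$ because the blocks partition $X$. This gives Part~(iii) and
$\sum_j|\cale_j|=|A|$.

For Part~(iv), take any $N^*$ consecutive picks of Step~2, and let $u$
instances be uncovered after them. Some $N^*$ instances cover all of $X$,
so one of them now has score at least $u/N^*$. By Observation~\ref{obs},
each of our $N^*$ picks newly covered at least $u/N^*$ instances. Hence at
least $2u$ instances were uncovered before these picks. Every batch of
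$N^*$ picks thus at least halves the number of uncovered instances, and
Step~2 ends within $\lfloor\log_2 n\rfloor+1$ batches. \QED

\head{Remark:}
Dropping the cases loses nothing, since the bound in Part~(i) is attained.
Take $X=\{0,\pm3,\pm4,\pm6\}$ on the real line, with $k=3$ and
$\epsilon=1$. Grouping by sign gives $D^*\le3$, and the four instances
$-3,0,3,6$ show that $D^*\ge3$. Step~1 may pick the centers $0,6,-6$ and
form $B_1=\{0,\pm3\}$. Step~2 may pick $3,-3,0,6,-6$. Then
$C_1=\{0,\pm3,\pm4\}$ has diameter $8=2(D^*+\epsilon)$.

\head{Running time of Algorithm~\ref{alg}:}
The algorithm is unchanged, so the $O(n^2)$ bound of \cite{DLG} still
applies.

\subsection{The Approximation Algorithm for SCCRB}

For completeness we also prove the companion result, on which
Theorem~\ref{thm:main} does not depend. Algorithm~2 of \cite{DLG} is
Algorithm~\ref{alg} with Step~2 stopped after at most $\beta$ picks. It
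sets the uncovered instances aside. Let $Q^*$ be the largest number of
instances that can be covered by at most $\beta$ members of $X$.

\begin{theorem}[{\cite[Theorem~3]{DLG}}]\label{thm:budget}
For the budgeted algorithm, Parts~(i) and~(iii) of Theorem~\ref{thm:main}
hold, and at least $(1-1/\mathrm{e})Q^*$ instances are covered by an
exemplar of their own cluster. This remains true if each uncovered instance
of $B_j$ is added to $C_j$.
\end{theorem}

\noindent\textbf{Proof:}~
With or without the added instances, every member of $C_j$ is within
$\epsilon$ of a member of $B_j$, and $\cale_j\subseteq B_j$. The proofs of
Parts~(i) and~(iii) used nothing else about Steps~2 and~3.

Step~3 puts each covered instance with one of its exemplars, so it remains
to count the covered instances. We use the standard argument \cite{NWF}.
We may assume that $\beta$ picks are made, since otherwise all of $X$ is
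covered. Let $q_t$ be the number of instances covered after $t$ picks. An
optimal choice covers at least $Q^*-q_t$ of the others, so one of its
members has score at least $(Q^*-q_t)/\beta$. Therefore
$Q^*-q_{t+1}\le(1-1/\beta)(Q^*-q_t)$, which gives
$Q^*-q_\beta\le(1-1/\beta)^\beta Q^*\le Q^*/\mathrm{e}$. \QED

\section{Related Work}\label{sec:related}

\head{Explanation via Exemplars.}
The problems, the algorithms and the two theorems, apart from the small
refinements noted above, are due to Davidson et al.\ \cite{DLG}. That paper
also contains an \textbf{NP}-hardness result and experiments, which we do
not revisit.

\head{Comparison to Analyses of Farthest-First Selection.}
The argument with $k+1$ separated instances is Gonzalez's \cite{Gon}. We
stop it at the radius bound, before it is turned into a diameter bound.
Adding a covering distance to a radius is also a standard step. A recent
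example is the lifting lemma of Wilson \cite{Wil}, who runs Gonzalez's
algorithm on a given $\delta$-cover and bounds the $k$-center radius on the
whole data set. That result does not concern the size of the cover.

\head{Comparison to Analyses of Greedy Covering.}
The logarithmic guarantee goes back to Johnson \cite{Joh} and Lov\'asz
\cite{Lov}. Besides the pricing proof \cite{Vaz}, there is a well-known
proof that bounds the number of uncovered elements after $t$ picks by
$n(1-1/N^*)^t\le n\mathrm{e}^{-t/N^*}$; see, e.g., \cite{You}. It is about
as short as our Part~(iv) and gives $\ln n$ in place of $\log_2 n$, a
constant factor that does not affect the theorem of \cite{DLG}. Halving in
batches is folklore, and is essentially the factor-$1/2$ argument for
greedy submodular maximization \cite{FNW}. We chose it because it shares
Observation~\ref{obs} with Part~(i) and needs no analytic estimate.
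E{\ss}mann et al.\ \cite{ENRS} give machine-checked proofs for both center
selection and set cover, with a separate invariant for each.

\section{Future Work and Conclusions}

The main guarantee for clustering with exemplars follows from two uses of
one fact: a greedy pick scores at least as well as anything left after it.
The proof also shows that the two stages interact only through the
condition that $C_j$ stays within $\epsilon$ of $B_j$. Any other rule for
choosing exemplars therefore inherits the radius bound. A natural next step
is to study how far that freedom can be used to reduce cluster diameters on
real embeddings.

\end{document}
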